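# The Last Iterate of Parameter-Shift Descent Has Worst-Case Bias Tolerance $p^{-\Theta(p)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardware errors bias the function values on which a variational quantum algorithm is trained. Kungurtsev, Korpas, Marecek and Zhu showed that the best iterate of the usual gradient methods is nevertheless nearly stationary, with an error polynomial in the bias $b$ and the number $p$ of parameters.

We determine how far such guarantees extend to the last iterate, for observables of norm at most one, independently parametrized Pauli-type rotations, and Robbins–Monro gains. We construct a 1-smooth circuit objective without spurious local minima on which parameter-shift descent fails if one angle is mis-set by $p^{-(1/2-o(1))p}$. From every starting point, almost surely, the upper limit of the gradient norm is at least an absolute constant. SPSA with a small fixed perturbation of inverse-polynomial size fails in the same way. Conversely, the parameter shift rule tolerates a bias of $p^{-(1/2+o(1))p}$ when the objective has polynomially many Fourier modes, and of $p^{-(1+o(1))p}$ in general. If the bias is a fixed function of the parameters, a signed two-point estimator avoids the problem. Its limiting squared gradient norm is at most $2pb^2$, which is optimal within a factor of four.

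## 1 Introduction

A variational quantum algorithm (VQA) uses a classical optimizer to tune the angles $\theta\in\mathbb R^p$ of a quantum circuit, so as to minimize an expectation value $f(\theta)$. Measurements on a real device fluctuate, and their mean differs from $f(\theta)$. Averaging removes the fluctuation but leaves the bias.

Kungurtsev, Korpas, Marecek and Zhu [1] study the effect of this bias on the iteration

$$\theta_{k+1}=\theta_k-\alpha_k g_k, \tag{1}$$

where $g_k$ comes from the parameter shift rule (PSR), simultaneous perturbation stochastic approximation (SPSA), or the Gaussian two-point rule. They find PSR the least affected by bias and SPSA the easiest to tune, and they rank the two-point rule last.

Their guarantees concern the best iterate, or one drawn at random from the run. A user will usually keep the latest one, which raises the question of whether a comparable bound holds for

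$$G:=\limsup_{k\to\infty}\|\nabla f(\theta_k)\|.$$

General theory [9, 10] gives bounds that vanish with the bias, but their constants depend on the geometry of $f$. It does not say how small the bias must be for a circuit with $p$ parameters.

The difficulty is that the mean of a biased estimate need not be the gradient of any function. It can push the iterates around a closed loop. If the loop contains a very long, gentle ascent, a tiny bias can raise the objective substantially, after which the iterates fall down a steep slope and start again.

**Our contribution.** We determine how strong this effect can be in the circuit model of Section 2.1.

- An error of $p^{-(1/2-o(1))p}$ in one angle can force $G\ge10^{-4}$ for PSR, for every starting point and every Robbins–Monro gain sequence. A corresponding statement holds for SPSA with a small fixed perturbation (Theorem 3.1).
- For PSR, the constant $1/2$ in the exponent is sharp among objectives with between $p$ and $\exp(p^{o(1)})$ Fourier modes. Without this restriction, the correct constant lies between $1/2$ and $1$ (Theorem 3.2 and Corollary 3.1).
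- If the bias is a fixed function of $\theta$, the two-point rule has a polynomial last-iterate guarantee, and a signed variant is optimal up to a constant (Theorem 3.3). A bias that depends on the past can defeat these rules too (Theorem 3.4).

Section 2 describes the model and earlier work. Section 3 states the results, Section 4 evaluates them on small circuits, and Section 5 discusses their scope. The proofs are in Appendix A and the circuit is in Appendix B.

| Quantity | Description | Reference |
|---|---|---|
| $p,\ m,\ d$ | number of parameters, number of modes, degree | Eq. (2) |
| $D,\ \mu,\ \lambda_\omega$ | mean of a gradient estimate and its multipliers | Eq. (3) |
| $b$ | bound on the bias | Assumption 3.1 |
| $n,\ q,\ R$ | order and weight of the matrix $A$, and $R=q^{n-1}$ | Eq. (4) |

*Table 1: Frequently used notation.*

## 2 Background

### 2.1 Variational Quantum Algorithms

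A *circuit objective* is a function

$$f(\theta)=\langle\psi_0|U(\theta)^\dagger O\,U(\theta)|\psi_0\rangle,\qquad U(\theta)=W_pe^{-\mathrm i\theta_pP_p/2}\cdots W_1e^{-\mathrm i\theta_1P_1/2}.$$

Here $\|O\|\le1$, the $W_i$ are fixed unitaries, and the $P_i$ are Hermitian with $P_i^2=I$. This is the setting in which [1] analyzes PSR, with angles scaled so that the rule is exact.

Such a function is affine in each pair $(\cos\theta_i,\sin\theta_i)$. Hence

$$f(\theta)=a_0+\sum_{j=1}^m a_j\cos(\omega_j\cdot\theta+\phi_j),\qquad \omega_j\in\{-1,0,1\}^p. \tag{2}$$

We call the summands *modes*. The *degree* $d$ is the largest number of nonzero entries in any $\omega_j$. We may always take $m\le3^p$ and $d\le p$.

By (2), $\partial_if(\theta)=\frac12[f(\theta+\frac\pi2e_i)-f(\theta-\frac\pi2e_i)]$. Iterating this identity shows that all partial derivatives of $f$ are bounded by one. In particular, $\|\nabla^2f\|\le p$.

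### 2.2 Gradient Estimates from Function Values

Write $F$ for a noisy evaluation. The three rules of [1] are as follows.

- **PSR** [2], with shift $s\in(0,\pi)$:
$$g_i=\frac{F(\theta+se_i)-F(\theta-se_i)}{2\sin s}.$$
The *standard* shift is $s=\pi/2$.
- **SPSA** [3], with perturbation $X$, written $c\Delta$ in [1]:
$$g_i=\frac{F(\theta+X)-F(\theta-X)}{2X_i}.$$
The $X_i$ are i.i.d. and symmetric, with $|X_i|\le1$ and $\mathbb EX_i^{-2}<\infty$. Their law does not change with $k$. We put $v=\mathbb EX_i^2$.
- **The two-point rule** [4], with $\Delta\sim\mathcal N(0,I)$ and fixed $c>0$:
$$g=\frac{F(\theta+c\Delta)-F(\theta)}{c}\,\Delta.$$

Let $D\varphi(\theta)$ be the mean of a rule applied to a bounded function $\varphi$. The operator $D$ is linear and bounded in the supremum norm, and

$$De^{\mathrm i\omega\cdot\theta}=\mathrm i\,\mu(\omega)e^{\mathrm i\omega\cdot\theta},\qquad
\mu_i(\omega)=\begin{cases}\sin(s\omega_i)/\sin s&\text{(PSR)},\\[2pt]
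\mathbb E\big[\sin(\omega_iX_i)/X_i\big]\prod_{j\ne i}\mathbb E\cos(\omega_jX_j)&\text{(SPSA)},\\[2pt]
e^{-c^2\|\omega\|^2/2}\,\omega_i&\text{(two-point)}.\end{cases} \tag{3}$$

For $\omega\in\{-1,0,1\}^p$ we have $\mu(\omega)=\lambda_\omega\omega$, where $\lambda_\omega\in(0,1]$ depends only on the number of nonzero entries. Thus $Df$ is a gradient field for every circuit objective. At other frequencies, the PSR and SPSA multipliers need not be parallel to $\omega$. For SPSA with sign perturbations, the multiplier and this distinction appear in work of Ohzeki [5].

### 2.3 A Review of Guarantees for the Best Iterate

If the mean error of $g_k$ has norm at most $\eta$, stochastic gradient descent reaches an average squared gradient norm of order $\eta^2$ [6]. The analysis of PSR in [1] rests on this fact. When evaluations are biased by at most $b$, standard PSR has $\eta\le\sqrt p\,b$.

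More recently, Shyam and Bullins [7] proved oracle lower bounds for biased derivatives, and Qin [8] refined the analysis of SPSA under shot noise. These works also concern finding some nearly stationary point.

### 2.4 A Review of Asymptotic Results under Persistent Bias

The closest result to ours is due to Tadić and Doucet [9, Theorem 2.1]. For real-analytic $f$ and iterates that remain in a compact set $Q$, they prove $G\le L_Q\eta^{1/2}$. The constant $L_Q$ is expressed through Łojasiewicz and Yomdin constants of $f$. Bolte, Le, Moulines and Pauwels [10] prove related bounds for semialgebraic functions. Neither paper determines how its constants grow with the dimension.

Legnini and Berberich [11] prove convergence for a perturbed variational eigensolver under a local surjectivity condition. Their iteration follows the exact gradient of the perturbed objective.

Our upper bound follows [9, 10] in controlling the iterates through near-critical values, a notion due to Yomdin [12]. We measure these values along a curve of smallest gradients, as D'Acunto and Kurdyka do for polynomials [13]. The sharp exponent comes from bounding the length of that curve by the volume of the convex hull of the frequencies.

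## 3 New Last-Iterate Results

We use the following forms of the noise and gain assumptions of [1] throughout.

**Assumption 3.1.** An evaluation at $\theta$ returns $f(\theta)+\beta+r$. Conditionally on everything drawn or observed before that evaluation, $\beta$ is determined, $|\beta|\le b$, $\mathbb Er=0$, and $\mathbb Er^2\le\sigma^2$. Here $0<b\le1$ and $\sigma<\infty$.

We call the bias *static* if $\beta=\beta(\theta)$ is a fixed Borel function of the evaluation point.

**Assumption 3.2.** The gains are deterministic and positive, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

### A Lower Bound for the Parameter Shift Rule and SPSA

Fix an $n\times n$ matrix $A$ with entries in $\{-1,0,1\}$ such that

$$A^\top A=qI,\quad q\ge4,\qquad\text{and put}\qquad p=2n+4,\quad R=q^{n-1}. \tag{4}$$

The main case is a Hadamard matrix, for which $q=n$. Split the parameters as $\theta=(x,y,z_1,z_2,u_1,u_2)$, with $x,y\in\mathbb R^n$. Define the linear forms

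$$\psi=\Big(y-Ax,\ \big((A^\top y)_i-x_{i+1}\big)_{i<n}\Big)\in\mathbb R^{2n-1},$$

$$\zeta_1=z_1-x_n,\qquad\zeta_2=z_2-x_n,\qquad\zeta_3=u_2-u_1.$$

The objective is

$$f=\frac q{4n}\Phi,\qquad
\Phi=-\frac1q\sum_{j=1}^{2n-1}\cos\psi_j-\frac12\sum_{j=1}^3\cos\zeta_j-\frac{\cos(u_1+u_2)}{125}-\frac{\cos(u_1-x_1)}{50}. \tag{5}$$

The first sum acts as a train of gears. On $\psi=0$ we have $x_{i+1}=qx_i$, so $x_n$ turns $R$ times for each turn of $x_1$. The use of Hadamard matrices to obtain such ratios from small coefficients goes back to Håstad [14] and Alon and Vu [15]. When $u_1=u_2$, the last two terms form the Stoner–Wohlfarth model of hysteresis [16], in which $u_1$ must jump as $x_1$ turns.

**Lemma 3.1.** *The function (5) is a circuit objective on $\lceil\log_2p\rceil+1$ qubits, with $p$ modes and degree $q+1$. Its gradient is 1-Lipschitz, its stationary points are nondegenerate, and all its local minima are global.*

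Suppose the device has a single fault. The gate with parameter $z_1$ receives the angle

$$z_1+\varepsilon\cos(z_1-z_2). \tag{6}$$

To first order, this is the phase of $e^{\mathrm iz_1}+\mathrm i\varepsilon e^{\mathrm iz_2}$, so it models crosstalk between two control signals. The gate is wrong by at most $\varepsilon/2$ in operator norm. The resulting bias is static, analytic, and at most $\varepsilon/8$.

**Theorem 3.1.** *Run (1) on the objective (5) with the fault (6), using one of the following rules:*

1. *PSR with any shift $s\in(0,\pi)$, in which case put $\kappa=2(1-\cos s)$;*
2. *SPSA with $v\le1/q$, in which case put $\kappa=2v/5$.*

*If $1/(\kappa R)\le\varepsilon\le10^{-3}$, then from every starting point, almost surely,*

$$\limsup_{k\to\infty}\|\nabla f(\theta_k)\|\ge10^{-4}\,\frac qn .$$

*If $\varepsilon=0$, then $\nabla f(\theta_k)\to0$ almost surely.*

A 1-smooth function bounded by one has gradient norm at most two everywhere. For $q=n$, therefore, no last-iterate guarantee can improve on the trivial one by more than a constant factor.

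### A Matching Guarantee for the Parameter Shift Rule

**Theorem 3.2.** *There is an absolute constant $C$ such that, on every circuit objective with $m$ modes and degree $d\ge1$, standard PSR satisfies almost surely*

$$\limsup_{k\to\infty}\|\nabla f(\theta_k)\|^2\le\big(Cd\log(2+m/p)\big)^{p/2}\,b .$$

*The bias need not be static.*

The power of $b$ is the one in [9], and we do not claim that it is optimal. Our concern is the factor in front of it.

Define the *tolerance* $b^*(p,m,\gamma)$ as the supremum of the $b$ for which standard PSR guarantees $G\le\gamma$ almost surely. The guarantee must hold for all circuit objectives with $p$ parameters and at most $m$ modes, all starting points, and all evaluations and gains allowed by our assumptions.

**Corollary 3.1.** *Let $p\to\infty$, and let the target satisfy $p^{-o(p)}\le\gamma<10^{-4}$.*

1. *If $p\le m\le\exp(p^{o(1)})$, then $b^*(p,m,\gamma)=p^{-(1/2+o(1))p}$.*
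2. *Without a restriction on the modes, $p^{-(1+o(1))p}\le b^*(p,3^p,\gamma)\le p^{-(1/2-o(1))p}$.*

*Both statements remain true if only static biases are allowed.*

### Guarantees for Two-Point Rules

By (3), the mean of the two-point rule is always a gradient, but the rule damps the modes of $f$. Random signs can undo this damping. Take $c=p^{-1/2}$, $\Delta\sim\mathcal N(0,I)$, and independent Bernoulli variables $J_1,\dots,J_p$ with mean $(1-e^{-c^2/2})/2$. The *signed two-point rule* is

$$g=\sqrt e\,(-1)^{J_1+\dots+J_p}\,\frac{F(\theta+\pi J+c\Delta)-F(\theta+\pi J)}{c}\,\Delta. \tag{7}$$

The signed shifts by $\pi$ are borrowed from probabilistic error cancellation and angle interpolation [17, 18].

**Theorem 3.3.** *Suppose the bias is static.*

1. *The two-point rule with $c=b^{1/3}/\sqrt p$ gives $G^2\le2pb^{4/3}$ almost surely, on every circuit objective.*
2. *The rule (7) gives $G^2\le2pb^2$ almost surely, on every circuit objective.*
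3. *For every algorithm that accesses $f$ only through evaluations, some circuit objective and static bias give $G^2\ge pb^2/2$ with probability at least $1/2$.*

The restriction to static bias cannot be dropped.

**Theorem 3.4.** *Let $f$ be (5) and $b\ge1/R$. Suppose that evaluations in iteration $k$ have bias $b\sin(z_1-z_{1,k})$, where $z_{1,k}$ is the $z_1$-coordinate of $\theta_k$. Then $G\ge10^{-4}q/n$ almost surely, from every starting point, for PSR, for SPSA with $v\le1/q$, for the two-point rule with $c^2\le1/q$, and for (7).*

### Discussion and Comparison

1. For the last iterate under static bias, the worst-case ranking differs from that of [1]. The two-point rule tolerates an inverse-polynomial bias, while PSR tolerates only a superexponentially small one.
2. Within the range of Theorem 3.1, the SPSA threshold depends on the perturbation law only through its variance. Changing the shape of the law does not help.
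3. For $m=p$ and $d=q+1$, the factor in Theorem 3.2 is $(O(q))^{p/2}$, while the construction has $R=q^{p/2-3}$. The two agree up to $2^{O(p)}$. Already at degree five, a block-diagonal $A$ with $q=4$ gives exponential sensitivity.

## 4 Numerical Examples

Table 2 evaluates the bounds for Hadamard matrices of order $n$ and the standard shift, with $\varepsilon$ equal to $1/(2R)$ rounded up. The entries are consequences of the proofs, not simulation results. The lower limit uses the bound $\sqrt p\,b$, which is derived in the proof of Theorem 3.2.

| $n$ | $p$ | Qubits | Angle error $\varepsilon$ | PSR: $\liminf\Vert\nabla f\Vert\le$ | PSR: $G\ge$ | Rule (7): $G\le$ |
|---|---|---|---|---|---|---|
| 8 | 20 | 6 | $2.4\cdot10^{-7}$ | $1.4\cdot10^{-7}$ | $10^{-4}$ | $1.9\cdot10^{-7}$ |
| 12 | 28 | 6 | $6.8\cdot10^{-13}$ | $4.5\cdot10^{-13}$ | $10^{-4}$ | $6.4\cdot10^{-13}$ |
| 16 | 36 | 7 | $4.4\cdot10^{-19}$ | $3.3\cdot10^{-19}$ | $10^{-4}$ | $4.7\cdot10^{-19}$ |

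*Table 2: Almost-sure bounds for the objective (5) with the fault (6).*

## 5 A Discussion and Conclusion

The polynomial guarantee for PSR in [1] cannot be extended to the last iterate, even for a smooth landscape without spurious minima and a single small control error. This does not contradict [1], because an average over the run is insensitive to rare bad iterates.

The result concerns the worst case and the limit $k\to\infty$. Our objective is extremely ill-conditioned, and we do not claim that typical circuits behave like it. Moreover, noise channels that do not depend on the angles preserve the form (2). Under such noise, PSR is an exact gradient estimate for the noisy objective and the mechanism is absent.

One gap remains. For objectives with exponentially many modes, we have not determined the constant in the exponent of the tolerance, which lies between $1/2$ and $1$.

## A Appendix: Proofs of Theoretical Results

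Let $\mathcal F_k$ be the history before iteration $k$, and put $h_k=\mathbb E[g_k\mid\mathcal F_k]$. For all four rules, $\mathbb E[\|g_k\|^2\mid\mathcal F_k]$ is bounded by a constant independent of $k$.

Besides Sard's theorem and parametric transversality, we use three published results.

- **(F1)** [19, 20] If $N$ Laurent polynomials in $N$ variables have all their exponents in a lattice polytope $K$, they have at most $N!\operatorname{vol}K$ isolated common zeros in $(\mathbb C\setminus\{0\})^N$.
- **(F2)** [21, 22] If $a_1,\dots,a_N$ lie in the unit ball of $\mathbb R^p$ and $N\ge p$, then $\operatorname{vol}\operatorname{conv}\{\pm a_j\}\le\big(C_0\sqrt{\log(1+N/p)}/p\big)^p$, where $C_0$ is absolute.
- **(F3)** [23] Suppose $h_k=\nabla\varphi(\theta_k)$, where $\varphi$ is bounded below and has a Lipschitz gradient. If the conditional variances of $g_k$ are uniformly bounded and Assumption 3.2 holds, then $\nabla\varphi(\theta_k)\to0$ almost surely.

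We first remove the mean-zero noise in the standard way.

**Lemma A.1.** *Put $t_k=\sum_{j<k}\alpha_j$. Almost surely there is a continuous, piecewise linear path $\vartheta$ with $\dot\vartheta=-h_k$ on $(t_k,t_{k+1})$ and*

$$\sup_{t_k\le t\le t_{k+1}}\|\vartheta(t)-\theta_k\|\to0.$$

**Proof.** The series $\sum_j\alpha_j(g_j-h_j)$ is an $L^2$-bounded martingale, so it converges almost surely. Set $\vartheta(t_k)=\theta_k-\sum_{j\ge k}\alpha_j(g_j-h_j)$ and interpolate linearly. Then $\vartheta(t_{k+1})-\vartheta(t_k)=-\alpha_kh_k$. Both this increment and the tail of the series tend to zero. ∎

### A.1 The lower bounds

Write $\psi=V(x,y)$ and $V=Q+E$, where

$$Q(x,y)=\big(-Ax,\ ((A^\top y)_i)_{i<n}\big),\qquad E(x,y)=(y,-x_2,\dots,-x_n).$$

We have $QQ^\top=qI$ and $EE^\top=I$. Hence all $2n-1$ singular values of $V$ lie in $[\sqrt q-1,\sqrt q+1]\subset[\frac12\sqrt q,\frac32\sqrt q]$, and

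$$VV^\top=(q+1)I+B,\qquad\|B\|\le2\sqrt q. \tag{8}$$

The kernel of $V$ is spanned by $w_0=(\xi,A\xi)$, where $\xi=(1,q,\dots,q^{n-1})$. Put

$$w=(w_0,R,R,0,0)\in\mathbb R^p.$$

Every linear form in (5) vanishes at $w$, except $u_1-x_1$, which equals $-1$. The entries of $w$ at $x_n,z_1,z_2$ all equal $R$. Since $n\ge q\ge4$, we have $R\ge64$.

**Proof of Lemma 3.1.** The circuit is given in Appendix B, and the number of modes and the degree can be read from (5).

The first sum in $\Phi$ has Hessian norm at most $\|V\|^2/q\le9/4$. The second has Hessian norm at most $3/2$, and the last two terms contribute less than $0.06$. Thus $\|\nabla^2\Phi\|<4$ and $\|\nabla^2f\|<1$.

If $\psi$ and all $\zeta_j$ vanish at $\theta$, then $\theta=aw+u(e_{u_1}+e_{u_2})$ for some $a,u$. If the two remaining forms also vanish, then $u=a=0$. The $p$ forms are therefore linear coordinates on $\mathbb R^p$. In these coordinates $f$ is a sum of one-variable cosines with nonzero coefficients, which proves the remaining claims. ∎

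The main step shows that a steady push along $w$ is incompatible with a small gradient.

**Lemma A.2.** *Suppose that*

$$\frac{4n}q\,h_k=D\Phi(\theta_k)+\epsilon_k,$$

*where $\lambda_\omega\in[\frac14,1]$ on the modes of $\Phi$ and depends only on the number of nonzero entries of $\omega$. Suppose that $\epsilon_k$ is supported on the coordinates $x_n,z_1,z_2$, and that its $x_n$-entry has modulus at most $10^{-3}$. Then, almost surely, the following do not both hold:*

- *(a) $\limsup_k\|\nabla\Phi(\theta_k)\|<4\cdot10^{-4}$;*
- *(b) for one fixed sign, $\pm w\cdot\epsilon_k\ge1/10$ for all large $k$.*

**Proof.** Assume (a) and (b), and take the path of Lemma A.1. After discarding an initial segment, $\|\nabla\Phi\|\le4\cdot10^{-4}$ at every iterate and at every point of the path.

*Step 1: consequences of a small gradient.* Differentiating (5) gives

$$\begin{aligned}
\partial_{z_j}\Phi&=\tfrac12\sin\zeta_j\qquad(j=1,2),\\
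\partial_{u_2}\Phi&=\tfrac12\sin\zeta_3+\tfrac1{125}\sin(u_1+u_2),\\
50(\partial_{u_1}+\partial_{u_2})\Phi&=0.8\sin(u_1+u_2)-\sin(x_1-u_1),\\
\nabla_{(x,y)}\Phi&=\tfrac1qV^\top\sin\psi-\tfrac12(\sin\zeta_1+\sin\zeta_2)e_{x_n}-\tfrac1{50}\sin(u_1-x_1)e_{x_1}.
\end{aligned}$$

The last line gives $\|V^\top\sin\psi\|\le0.022q$. Consequently,

$$|\sin\zeta_1|,|\sin\zeta_2|\le0.0008,\qquad|\sin\zeta_3|\le0.0168,\qquad\|\sin\psi\|\le0.044\sqrt q, \tag{9}$$

$$|\sin(x_1-u_1)-0.8\sin(u_1+u_2)|\le0.0283. \tag{10}$$

By continuity along the path, $\zeta_1$ and $\zeta_2$ stay within $0.001$ of fixed multiples of $\pi$. Likewise, $\zeta_3$ stays within $0.017$ of one.

*Step 2: each $\psi_j$ settles near a multiple of $\pi$.* All the forms $\psi_j$ have $q+1$ nonzero coefficients, so they share one factor $\lambda\ge1/4$. The $(x,y)$-part of $\frac{4n}qh_k$ is therefore

$$\frac\lambda qV^\top\sin\psi(\theta_k)+\varrho_k,\qquad\|\varrho_k\|_1\le0.02+0.0008+0.001<0.022.$$

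The entries of $V$ have modulus at most one, so $|(V\varrho_k)_j|\le0.022$. By (8) and (9), $|(B\sin\psi)_j|\le0.088q$. On $(t_k,t_{k+1})$ we thus have

$$-\frac{4n}q\,\frac{d}{dt}\psi_j(\vartheta)=\lambda\Big(\frac{q+1}q\sin\psi_j(\theta_k)+r_1\Big)+r_2,\qquad|r_1|\le0.088,\quad|r_2|\le0.022.$$

Suppose $t$ is large and $|\sin\psi_j(\vartheta(t))|\ge0.3$. Then $\sin\psi_j(\theta_k)$ has the same sign and modulus at least $1/4$. The right-hand side has that sign too, with modulus at least $0.018$.

It follows that $\cos\psi_j(\vartheta(t))$ increases, at a rate bounded away from zero, whenever it lies in $[-\sqrt{0.91},\sqrt{0.91}]$. It can pass through this interval only once. Eventually, then, $|\sin\psi_j|\le0.3$ along the path for every $j$. Since $\arcsin a\le1.02a$ on $[0,0.3]$, (9) gives a fixed integer vector $\nu$ with

$$\|\psi(\vartheta(t))-\pi\nu\|\le0.045\sqrt q\qquad\text{for all large }t. \tag{11}$$

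*Step 3: $x_1$ is almost monotone.* Put $\tau=w\cdot\vartheta/\|w\|^2$. Only one mode contributes to $w\cdot D\Phi$, so $|w\cdot D\Phi|\le1/50$. By (b) and $\sum\alpha_k=\infty$, the function $\tau$ is eventually monotone and is unbounded.

Use brackets for increments between two late points of the path. Write $([x],[y])=aw_0+\rho$ with $\rho\perp w_0$. By (11),

$$\|\rho\|\le\frac{\|[\psi]\|}{\sqrt q/2}\le0.18.$$

We have $[x_1]=a+\rho_{x_1}$ and $[z_j]=aR+\rho_{x_n}+[\zeta_j]$. Since $\|w\|^2\ge2R^2$, it follows that $|[\tau]-a|\le0.182/R<0.003$. Hence

$$\big|[x_1]-[\tau]\big|\le0.19. \tag{12}$$

*Step 4: $x_1$ must move backwards.* Substitute $u_1+u_2=2u_1+\zeta_3$ into (10). For one fixed sign,

$$|\sin(x_1-u_1)\pm0.8\sin2u_1|\le0.042.$$

In particular, $x_1-u_1$ never crosses an odd multiple of $\pi/2$. So there are a fixed integer $\nu_0$ and a fixed $u_*\in\{0,\pi/2\}$ such that, along the path,

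$$x_1=\pi\nu_0+u_1-\arcsin\big(0.8\sin2(u_1-u_*)+r_3\big),\qquad|r_3|\le0.042.$$

For an integer $l$, put $c_l=\pi\nu_0+u_*+l\pi$. We have $0.8\sin(\pi/3)-0.042-\pi/6>0.125$, and $\arcsin a\ge a$ on $[0,1]$. Therefore

$$u_1=u_*+l\pi-\tfrac\pi6\ \Longrightarrow\ x_1\ge c_l+0.125,$$

$$u_1=u_*+l\pi+\tfrac\pi6\ \Longrightarrow\ x_1\le c_l-0.125.$$

If $\tau$ increases to $+\infty$, then $x_1\to+\infty$ by (12), and hence $u_1\to+\infty$. For large $l$, the coordinate $u_1$ takes the first value above and later the second. Between those times $[x_1]\le-0.25$ while $[\tau]\ge0$, contradicting (12). If $\tau$ decreases to $-\infty$, the two values are visited in the opposite order, with the same contradiction. ∎

To apply Lemma A.2 we need the response of the rules to the fault. Let $\omega^{(l)}$ be the frequency with entries $(-1,1+l,-l)$ at $(x_n,z_1,z_2)$ and zeros elsewhere. Put $\delta_l=\sum_i\mu_i(\omega^{(l)})$. By (3), $\mu(\omega^{(l)})$ is supported on the same three coordinates, so

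$$w\cdot\mu(\omega^{(l)})=R\delta_l.$$

**Lemma A.3.** *For the rules of Theorem 3.1,*

$$\delta_{-1}=0,\qquad|\delta_1|\ge\kappa,\qquad|\delta_l|\le5(|l|+1)^3\kappa\quad(l\in\mathbb Z).$$

*Moreover, $\lambda_\omega\ge1/4$ for every $\omega\in\{-1,0,1\}^p$ with at most $q+1$ nonzero entries.*

**Proof.** The vector $\mu(\omega^{(-1)})$ is proportional to $(-1,0,1)$, so $\delta_{-1}=0$.

For PSR we have $\lambda_\omega=1$ and

$$\delta_l=\frac{\sin ls}{\sin s}(\cos s-1)+(\cos ls-1).$$

Thus $\delta_1=-\kappa$ and $|\delta_l|\le(|l|+l^2)(1-\cos s)$.

For SPSA, $\mu_i(\omega)$ is $\omega_i$ times the mean of a product of factors in $[-1,1]$. The $j$th factor differs from one by at most $\omega_j^2X_j^2/2$. Hence

$$|\mu_i(\omega)-\omega_i|\le|\omega_i|\,\|\omega\|^2v/2.$$

This gives $\lambda_\omega\ge1-(q+1)v/2\ge3/8$. The entries of $\omega^{(l)}$ sum to zero, so it also gives

$$|\delta_l|\le\|\omega^{(l)}\|_1\|\omega^{(l)}\|^2v/2\le2(|l|+1)^3v.$$

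For the lower bound, put $S_j=\mathbb E[\sin(jX_1)/X_1]$ and $C_j=\mathbb E\cos(jX_1)$. Then $\delta_1=C_1(S_2C_1-2S_1C_2)$. Both $\sin a/a$ and $\cos a$ decrease on $(0,1]$, so Chebyshev's association inequality gives $S_2\ge2S_1C_1$. With $Y=1-\cos X_1\in[0,\frac12]$,

$$C_1^2-C_2\ge(1-2\mathbb EY)-(1-4\mathbb EY+2\mathbb EY^2)\ge\mathbb EY\ge(1-\cos1)v.$$

Therefore $\delta_1\ge2\sin1\cos1\,(1-\cos1)\,v\ge2v/5$. ∎

**Proof of Theorem 3.1.** The parameter $z_1$ occurs only in $\zeta_1$. With $\chi=z_1-z_2$, the fault therefore adds to $\Phi$ the function

$$\beta_0=\tfrac12\cos\zeta_1-\tfrac12\cos(\zeta_1+\varepsilon\cos\chi)
=-\tfrac12\operatorname{Re}\sum_{j\ge1}\frac{(\mathrm i\varepsilon)^j}{j!}\,e^{\mathrm i\zeta_1}\cos^j\chi .$$

Each $e^{\mathrm i\zeta_1}\cos^j\chi$ is a convex combination of the functions $e^{\mathrm i\omega^{(l)}\cdot\theta}$ with $|l|\le j$. The series converges uniformly, so $D$ can be applied term by term.

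Put $\epsilon_k=D\beta_0(\theta_k)$. This vector is supported on $x_n,z_1,z_2$. Since $|\mu_{x_n}(\omega^{(l)})|\le1$, its $x_n$-entry has modulus at most $(e^\varepsilon-1)/2\le10^{-3}$. So Lemma A.2 applies.

Separating the term $j=1$ and using Lemma A.3,

$$\Big|w\cdot\epsilon_k-\frac{R\varepsilon\delta_1}4\cos(2\zeta_1-\zeta_2)\Big|
\le\frac52R\kappa\sum_{j\ge2}\frac{(j+1)^3\varepsilon^j}{j!}\le0.04\,R\kappa\varepsilon,$$

where the $\zeta_j$ are evaluated at $\theta_k$. The last inequality uses $(j+1)^3/j!\le13.5$ and $\varepsilon\le10^{-3}$.

Suppose that (a) holds. As in Step 1 above, $\zeta_1(\theta_k)$ and $\zeta_2(\theta_k)$ eventually stay within $0.002$ of fixed multiples of $\pi$. The cosine then has constant sign and modulus above $0.99$. Hence $w\cdot\epsilon_k$ has constant sign and modulus at least $0.2R\kappa\varepsilon\ge0.2$, which is (b). By Lemma A.2, (a) has probability zero. Multiplying by $q/(4n)$ gives the stated bound.

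If $\varepsilon=0$, then $h_k=\nabla f^\circ(\theta_k)$, where $f^\circ$ is obtained by multiplying each mode of $f$ by $\lambda_\omega>0$. By (F3), $\nabla f^\circ(\theta_k)\to0$. The frequencies are linearly independent, so $\nabla f^\circ$ and $\nabla f$ have the same zeros. Both are continuous and periodic, and hence $\nabla f(\theta_k)\to0$. ∎

**Proof of Theorem 3.4.** All four rules have $\lambda_\omega\in[\frac14,1]$ on frequencies with at most $q+1$ nonzero entries. This follows from Lemma A.3 for PSR and SPSA, and from (3) for the two-point rule. For (7), $\lambda_\omega=1$, as shown in Section A.3.

The bias adds $\lambda b\,e_{z_1}$ to $h_k$, with $\lambda\ge1/4$. In Lemma A.2 we therefore have $w\cdot\epsilon_k=\frac{4n}q\lambda bR\ge1$. Condition (b) always holds, so (a) has probability zero. ∎

### A.2 The upper bound

**Lemma A.4.** *Let $f$ be a circuit objective with $m$ modes and degree $d\ge1$. For every $\eta>0$, the compact set*

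$$Y_\eta=\{f(\theta):\|\nabla f(\theta)\|\le\eta\}$$

*has Lebesgue measure at most $M\eta$, where $M=(C'd\log(2+m/p))^{p/2}$ and $C'$ is absolute.*

**Proof.** We work on the torus $\mathbb T^p$. Let $K$ be the convex hull of the vectors $\pm\omega_j$ and $\pm e_i$. For $a\in\mathbb R^{2p}$ and $\ell\in\mathbb R$, define

$$T_a(\theta)=\|\nabla f(\theta)\|^2+\sum_{i=1}^p(a_i\cos\theta_i+a_{p+i}\sin\theta_i),\qquad
\Psi_a(\theta,\ell)=\nabla T_a(\theta)-\ell\,\nabla f(\theta).$$

The derivative of $\Psi_a$ with respect to $a$ is everywhere onto $\mathbb R^p$. By parametric transversality, zero is a regular value of $\Psi_a$ for almost every $a$. Fix such an $a$ with $\|a\|_1\le\eta^2$. Then $\Gamma=\Psi_a^{-1}(0)$ is a smooth one-dimensional submanifold of $\mathbb T^p\times\mathbb R$.

We first bound the length of its projection to $\mathbb T^p$. By Sard's theorem, almost every $t$ is a regular value of $\theta_i|_\Gamma$. For such $t$, each real solution of

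$$\Psi_a=0,\qquad e^{\mathrm i\theta_i}=e^{\mathrm it}$$

has an invertible Jacobian, and is therefore isolated among the complex solutions.

Use the variables $Z_j=e^{\mathrm i\theta_j}$ and $Z_0=\ell+\mathrm i$, which are nonzero at real solutions. The $p+1$ equations become Laurent polynomials with exponents in $[0,1]\times2K$. By (F1), they have at most

$$N=(p+1)!\,2^p\operatorname{vol}K$$

such solutions. Integrating over $t$ gives $\int_\Gamma|d\theta_i|\le2\pi N$. Summing over $i$ gives $\int_\Gamma\|d\theta\|\le2\pi pN$.

Now let $y\in Y_\eta$ be a regular value of $f$, and let $\theta^*$ minimize $T_a$ on the compact hypersurface $\{f=y\}$. By the Lagrange multiplier rule, $(\theta^*,\ell)\in\Gamma$ for some $\ell$. Comparing with a point of that hypersurface at which $\|\nabla f\|\le\eta$, we obtain

$$\|\nabla f(\theta^*)\|^2\le\eta^2+2\|a\|_1\le4\eta^2.$$

Thus $y\in f(\Gamma')$, where $\Gamma'=\Gamma\cap\{\|\nabla f\|\le2\eta\}$. The critical values of $f$ have measure zero, so

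$$|Y_\eta|\le\int_{\Gamma'}|df|\le4\pi pN\eta.$$

Finally, $K$ is the symmetric convex hull of $m+p$ vectors of norm at most $\sqrt d$. By (F2) and $(p+1)!\le(p+1)p^p$,

$$N\le(p+1)\big(2C_0\sqrt{d\log(2+m/p)}\big)^p.$$

The factor $4\pi p(p+1)$ is absorbed into $(C')^{p/2}$. ∎

**Proof of Theorem 3.2.** For standard PSR, $\|h_k-\nabla f(\theta_k)\|\le\sqrt p\,b$. Fix $\eta>\sqrt p\,b$. For large $t$, away from its corners, the path of Lemma A.1 satisfies $\|\dot\vartheta+\nabla f(\vartheta)\|\le\eta$. Hence

$$\frac d{dt}f(\vartheta)\le-\|\nabla f(\vartheta)\|\big(\|\nabla f(\vartheta)\|-\eta\big). \tag{13}$$

Since $f$ is bounded and $\eta$ was arbitrary, this already gives $\liminf_k\|\nabla f(\theta_k)\|\le\sqrt p\,b$. From now on take $\eta=2\sqrt p\,b$.

If $y\notin Y_\eta$, then (13) shows that $f(\vartheta)$ is strictly decreasing whenever it is near $y$. It cannot cross $y$ upwards at late times. Every value strictly between the lower and upper limits of $f(\vartheta)$ therefore belongs to $Y_\eta$. By Lemma A.4,

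$$\Omega:=\limsup_tf(\vartheta(t))-\liminf_tf(\vartheta(t))\le M\eta.$$

If $G\le4\eta$, then $G^2\le64pb$. Otherwise, choose times $t\to\infty$ at which $\|\nabla f(\vartheta(t))\|\to G$. The speed of the path is at most $5G/4+o(1)$, and $\|\nabla^2f\|\le p$. On $[t,t+1/(4p)]$, the gradient norm is thus at least $11G/16-o(1)$. Integrating (13) over these intervals gives

$$\Omega\ge\frac1{4p}\cdot\frac{11G}{16}\cdot\frac{7G}{16}\ge\frac{G^2}{16p}.$$

In both cases $G^2\le\max\{64p,\ 32p^{3/2}M\}\,b$. Enlarging the absolute constant completes the proof. ∎

**Proof of Corollary 3.1.** Theorem 3.2 with $d\le p$ gives

$$b^*\ge\gamma^2\big(Cp\log(2+m/p)\big)^{-p/2},$$

which yields both lower bounds.

Kronecker products provide Hadamard matrices of every order $2^i12^j$. Since $\log12/\log2$ is irrational, the ratios of consecutive such orders tend to one. We may therefore choose an order $n=(1/2-o(1))p$ with $2n+4\le p$.

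Take the objective (5) with $q=n$, and add unused parameters to reach $p$. Apply Theorem 3.1 with $s=\pi/2$ and $\varepsilon=n^{-(n-1)}$. The objective has at most $p$ modes, the bias is static and at most $p^{-(1/2-o(1))p}$, and $G\ge10^{-4}>\gamma$. This gives both upper bounds. ∎

### A.3 The two-point rules

**Proof of Theorem 3.3.** For a bounded Borel function $\varphi$, let $\varphi_c(\theta)=\mathbb E\varphi(\theta+c\Delta)$. This function has bounded derivatives of all orders, and

$$\nabla\varphi_c(\theta)=\frac1c\,\mathbb E[\varphi(\theta+c\Delta)\Delta],\qquad
\|\nabla\varphi_c\|\le\sqrt{2/\pi}\;\frac{\|\varphi\|_\infty}c. \tag{14}$$

The inequality follows by pairing with a unit vector.

*Part 1.* Here $h_k=\nabla(f+\beta)_c(\theta_k)$, which tends to zero by (F3). The Laplacian of each $\partial_if$ is bounded by $p$, so the heat equation gives $|\partial_if_c-\partial_if|\le pc^2/2$. By (14),

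$$G\le\tfrac12p^{3/2}c^2+\sqrt{2/\pi}\,b/c\le1.3\sqrt p\,b^{2/3}.$$

*Part 2.* Define

$$\mathcal S\varphi(\theta)=\sqrt e\;\mathbb E\big[(-1)^{J_1+\dots+J_p}\varphi_c(\theta+\pi J)\big].$$

By (14), the mean of the rule (7) is $D\varphi=\nabla\mathcal S\varphi$. Since $pc^2=1$, the operator $\mathcal S$ multiplies $e^{\mathrm i\omega\cdot\theta}$, for integer $\omega$, by

$$\prod_{i=1}^p e^{c^2(1-\omega_i^2)/2}\;\mathbb E(-1)^{(1+\omega_i)J_i}.$$

A factor with $\omega_i=\pm1$ equals one. So does a factor with $\omega_i=0$, because $\mathbb E(-1)^{J_i}=e^{-c^2/2}$. Thus $\lambda_\omega=1$ on $\{-1,0,1\}^p$, and $\mathcal Sf=f$.

It follows that $h_k=\nabla(f+\mathcal S\beta)(\theta_k)$, which tends to zero by (F3). By (14),

$$G^2\le\sup_\theta\|\nabla\mathcal S\beta(\theta)\|^2\le\frac{2e}\pi\,pb^2<2pb^2.$$

*Part 3.* The functions $f_0=b\cos\sum_i\theta_i$ and $f_1=b\sin\sum_i\theta_i$ are one-qubit circuit objectives. Give $f_j$ the static bias $-f_j$ and no further noise. Every evaluation returns zero, so the iterates have the same law in both cases.

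At every point, $\|\nabla f_0\|^2+\|\nabla f_1\|^2=pb^2$. Along each run, at least one of the two upper limits is therefore at least $pb^2/2$. For one of the two functions this happens with probability at least $1/2$. ∎

## B Gate Definitions

Write (5) as $f=-\sum_{j=1}^pa_j\cos(\omega_j\cdot\theta)$. Then $a_j>0$ and $\bar a:=\sum_ja_j<1$. On $\mathbb C^p\otimes\mathbb C^2$, take $W_i=I$ and

$$|\psi_0\rangle=\sum_j\sqrt{a_j/\bar a}\;|j\rangle\otimes|+\rangle,\qquad O=-\bar a\,I\otimes\sigma_x,$$

$$P_i=\sum_j|j\rangle\langle j|\otimes\big(\omega_{ji}\sigma_z+(1-\omega_{ji}^2)I\big).$$

Each $P_i$ is Hermitian and squares to the identity. In branch $j$, the circuit acts on the last qubit as $e^{-\mathrm i(\omega_j\cdot\theta)\sigma_z/2}$, up to a phase. The expectation of $\sigma_x$ in that branch is $\cos(\omega_j\cdot\theta)$, so the circuit computes $f$.

To use $\lceil\log_2p\rceil$ qubits for the first register, let each $P_i$ act as the identity on the unused basis states.
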